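# The worst-case complexity of cubic regularized subspace Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic subspace cubic Newton (SSCN) minimizes a cubic model on $\tau$ random coordinates out of $n$. Zhao, Lucchi and Doikov proved non-convex guarantees for it that range from the $\epsilon^{-2}$ rate of coordinate descent to the $\epsilon^{-3/2}$ rate of cubic Newton. We determine how far these guarantees can be improved. With the best regularization parameter, the worst-case number of iterations is $\Theta\big(\frac n\tau(\epsilon^{-3/2}+\sqrt{1-\tau/n}\,\epsilon^{-2})\big)$. With a parameter independent of $\epsilon$, omitting a single coordinate makes the method as slow as gradient descent. Every adaptive sampling rule with the cubic rate must use all $n$ coordinates in $\Omega(\epsilon^{-3/2})$ iterations. We also find the complexity for every decay profile of the Hessian spectrum, up to a squared logarithm. In particular, on functions of rank $r$ the cubic rate holds if and only if $\tau\ge r$, and its optimal constant is of order $\binom nr/\binom\tau r$.

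## 1 INTRODUCTION

We consider the task of finding a point with $\|\nabla f(x)\|\le\epsilon$. The function $f:\mathbb R^n\to\mathbb R$ may be non-convex. It has an $L_1$-Lipschitz gradient, an $L_2$-Lipschitz Hessian and an initial gap of at most $\Delta$. When $n$ is large, a cubic Newton step is expensive, and SSCN (Hanzely et al., 2020) restricts it to a random block of $\tau$ coordinates.

Zhao, Lucchi and Doikov (2025), cited below as ZLD, prove three guarantees for this method. Their Theorem 4.2 gives the coordinate descent (CD) bound $O(\frac n\tau L_1\Delta\epsilon^{-2})$ and tolerates inexact curvature. Their Theorem 4.5 uses exact Hessian blocks and gives

$$
O\Big(\Big[\frac n\tau\Big]^{3/2}\frac{\sqrt{L_2}\Delta}{\epsilon^{3/2}}+\sqrt{n\Big(1-\frac{\tau^2}{n^2}\Big)}\Big[\frac n\tau\Big]^2\frac{L_1\Delta}{\epsilon^2}\Big).\tag{1}
$$

Their Theorem 4.6 recovers the cubic rate by adapting the block size.

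For $\tau<n$, the second term of (1) is never smaller than the CD bound. The adaptive rule, for its part, may ask for all $n$ coordinates. These results therefore leave open what a proper block of the Hessian is worth. Our contributions are the following.

- **The sharp rate.** The two terms of (1) can be divided by $\sqrt{n/\tau}$ and $n^{3/2}/\tau$, respectively. The resulting bound is optimal for all $n$ and $\tau$ (Theorem 1).
- **Adaptive sampling.** No rule for choosing the blocks attains the cubic rate without $\Omega(\epsilon^{-3/2})$ full steps, even if it knows $f$ (Theorem 2).
- **Spectral decay.** Under uniform sampling, removing the effect of one more large eigenvalue costs one more factor of about $n/\tau$ (Theorem 3). For $\tau\le n/2$, polynomial decay thus gives no gain over CD. Geometric decay gives an exponent that varies continuously between $2$ and $3/2$.

**Table 1.** Worst-case iteration counts in units of $\Delta/\epsilon^2$, with $p=\tau/n$, $q=1-p$ and $\lambda=\sqrt{L_2\epsilon}$.

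| Result | Setting | Iterations |
|---|---|---|
| ZLD, Theorem 4.2 | SSCN | $O(L_1/p)$ |
| ZLD, Theorem 4.5 | exact SSCN, tuned $M$ | $O(\lambda/p^{3/2}+\sqrt{nq}\,L_1/p^2)$ |
| Theorem 1 | exact SSCN, best $M$ | $\Theta((\lambda+\sqrt q\,L_1)/p)$ |
| Theorem 1 | exact SSCN, fixed $M$, $\tau<n$, $\epsilon\to0$ | $\Omega(L_1/p)$ |
| Corollary 4 | block descent, near-stationarity | $\Theta((\lambda+qL_1)/p)$ |
| Corollary 4 | block descent, rank $r$, $\tau\le n/2$ | $\Theta(\min\{L_1/p,\ \lambda\binom nr/\binom\tau r\})$ |

## 2 RELATED WORK

**Subspace Newton.** For convex functions, Hanzely et al. (2020) prove a rate for SSCN whose slow term vanishes at $\tau=n$. We borrow their device of testing the model at a restricted full-space vector. Cartis, Shao and Tansley (2025) obtain the cubic rate when a sketch embeds the span of the gradient and the range of the Hessian. Gaussian sketches do this on low-rank functions. Doikov, Stich and Jaggi (2024) replace $L_1$ by a tail eigenvalue, using full gradients, leading eigenvectors and damping. Lemma 3 below adapts these last two arguments to coordinate blocks, with no incoherence assumption.

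**Determinantal sampling.** Rodomanov and Kropotov (2020) and Mutný, Dereziński and Krause (2020) exploit spectral decay by drawing blocks according to determinants. Our blocks are uniform, and determinants enter only the analysis. Lemma 2 is a variant of the volume sampling calculations of Avron and Boutsidis (2013) and Dereziński and Warmuth (2018).

**Lower bounds.** Cartis, Gould and Toint (2010) construct slow examples for full-space methods, and Carmon et al. (2020) show that $\epsilon^{-3/2}$ is optimal for second-order oracles. Recent oracle bounds treat first-order methods (Zhou, 2026) and mixtures of full gradients and Hessians (Wu et al., 2026). None of these bounds involves a block size. Matrices of the form $\alpha I+\beta\mathbf 1\mathbf 1^\top$, which appear in one of our instances, are familiar test cases for coordinate methods (Tu et al., 2017; Sun and Ye, 2021). We know of no earlier lower bound for SSCN in the setting of ZLD.

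## 3 ALGORITHM

### 3.1 Notation and setting

We write $\mathbb R^S$ for the vectors supported on $S\subseteq[n]$, $y_{[S]}$ for the projection of $y$ onto $\mathbb R^S$, and $y^{(i)}$ for a coordinate. Norms are Euclidean or spectral. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Assumption 1.** The Hessian of $f$ is $L_2$-Lipschitz, with $L_2>0$, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** For all $x$, $\|\nabla^2f(x)\|\le L_1$.

An *instance* is a pair $(f,x_0)$ satisfying Assumption 1. Put

$$
p=\tau/n,\qquad q=1-p,\qquad \lambda=\sqrt{L_2\epsilon},\qquad R=\sqrt{\epsilon/L_2}.
$$

Throughout, $\epsilon$ is small enough that $\Delta\ge32\epsilon^2/\lambda$ and, wherever $L_1$ appears, $\lambda\le L_1$.

Let $T$ be the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$. In the spirit of Davis and Drusvyatskiy (2019), call $x$ *near-stationary* if some $y$ with $\|y-x\|\le R$ has $\|\nabla f(y)\|\le\epsilon$. Let $\bar T\le T$ be the first $k$ for which $x_k$ is near-stationary.

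### 3.2 SSCN and block descent methods

Write $g_k=\nabla f(x_k)$ and $\delta_k=f(x_k)-f(x_{k+1})$. At iteration $k$, SSCN draws an independent uniform block $S_k$ of size $\tau$. It then sets $x_{k+1}=x_k+h_k$, where

$$
h_k\in\arg\min_{h\in\mathbb R^{S_k}}\ \langle g_k,h\rangle+\tfrac12\langle Q_kh,h\rangle+\tfrac{M_k}6\|h\|^3.\tag{2}
$$

*Exact SSCN* uses $Q_k=\nabla^2f(x_k)$ and a constant $M_k=M\ge L_2$. Most of our lower bounds cover a larger class.

**Definition 1.** A *block descent method* is any sequence $x_{k+1}=x_k+h_k$ with $h_k\in\mathbb R^{S_k}$ such that, for some $M\ge L_2$ and all $k$,

$$
\delta_k\ge\tfrac12|\langle g_k,h_k\rangle|+\tfrac M{12}\|h_k\|^3.\tag{3}
$$

The steps may depend on the whole function and on past and future blocks. Condition (3) holds for (2), with any $Q_k$, whenever $M_k\ge L_2$ and the model value at $h_k$ is at least $-\delta_k$ (Appendix A.1). ZLD ensure this in all three of their theorems. Their lazy, quasi-Newton and finite-difference variants are therefore covered.

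## 4 COMPLEXITY ANALYSIS

All proofs are in the appendix.

### 4.1 The sharp rate for a fixed block size

Our hard instances are long valleys with a small slope. Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi(0)=0$, $\varphi'(0)=-1$ and $\varphi''(t)=\max\{0,1-|t-3|\}$. Given a matrix $A\succeq0$, a unit vector $b$ and a slope $0<\gamma\le2\epsilon$, let

$$
f(x)=\tfrac12\langle Ax,x\rangle+\gamma D\,\varphi\big(\langle b,x\rangle/D\big),\qquad D=\frac{\Delta}{4\gamma}.\tag{4}
$$

On the half-space $\langle b,x\rangle\le2D$, the gradient is $Ax-\gamma b$. The curvature that a block meets when it advances along $b$ is

$$
Z(S)=\inf\{\langle Ah,h\rangle:\ h\in\mathbb R^S,\ \langle b,h\rangle=1\}\in[0,\infty].
$$

**Lemma 1.** *Let $f$ be given by (4), with $\langle b,x_0\rangle=0$ and $f(x_0)\le\Delta/8$. Then Assumption 1 holds, $D\ge R$, and $A\preceq\nabla^2f\preceq A+\frac\lambda2bb^\top$. If a block descent method reaches $\langle b,x_K\rangle\ge D$, then*

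$$
\sum_{k<K}\frac1{\max\{Z(S_k),\sqrt{M\gamma}\}}\ge\frac{\Delta}{14\gamma^2}.\tag{5}
$$

The steps do not appear in (5), so one estimate handles all block descent methods. Our first theorem is the sharp form of (1).

**Theorem 1.** *Consider exact SSCN on instances satisfying Assumption 2. For $1\le\tau\le n$, let*

$$
K_1=\frac n\tau\Big(\frac{\sqrt{L_2}\Delta}{\epsilon^{3/2}}+\sqrt{1-\frac\tau n}\ \frac{L_1\Delta}{\epsilon^2}\Big).
$$

1. *For every $M\ge L_2$, there is an instance on which $T\gtrsim K_1$ with probability at least $1/2$.*
2. *Let $M=L_2+C_0qL_1^2/\epsilon$, for a suitable absolute constant $C_0$. On every instance, $\mathbb ET\lesssim K_1$, and $\mathbb E\|g_k\|\le\epsilon$ for some $k\lesssim K_1$.*
3. *If $\sqrt{M\epsilon}\le qL_1$, there is an instance on which $T\ge\frac n\tau\frac{L_1\Delta}{56\epsilon^2}$ for every sequence of blocks of size $\tau$.*

Part 1 keeps $\mathbb E\|g_k\|$ above $\epsilon/2$ for $\Omega(K_1)$ iterations. The theorem is thus also sharp for the criterion used by ZLD. By part 3, any worst-case gain over CD as $\epsilon\to0$ requires $M$ to grow like $1/\epsilon$, even when $\tau=n-1$. At a cost of $\tau^3$ per iteration, the total work $\tau^3K_1$ is minimized, up to a constant, at $\tau=1$ or $\tau=n$.

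### 4.2 The limits of adaptive sampling

**Theorem 2.** *There is an instance satisfying Assumption 2 with the following property. For every block descent method, with blocks of any sizes $\tau_k\ge1$ chosen by any rule,*

$$
\sum_{k<\bar T}\frac1{\max\{\lambda,\ \frac{n-\tau_k}{\tau_k}L_1\}}\ge\frac{\Delta}{56\epsilon^2}.
$$

*In particular, either $\bar T\ge\frac{L_1\Delta}{112\,n\epsilon^2}$, or at least $\frac{\sqrt{L_2}\Delta}{112\,\epsilon^{3/2}}$ of the first $\bar T$ iterations use all $n$ coordinates.*

Fix $n$ and let $\epsilon\to0$. A scheme with the guarantee of ZLD's Theorem 4.6 must then take, up to a constant, as many full steps as cubic Newton does in its worst case. Greedy selection and importance sampling do not change this.

### 4.3 When second-order information helps

Better rates therefore require more structure in $f$. We describe that structure as follows, with $P_U$ the orthogonal projector onto $U$.

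**Definition 2.** A function has *profile* $\mu_1\ge\dots\ge\mu_n\ge0$ if, for every $x$ and $s\in[n]$, some $s$-dimensional subspace $U$ satisfies

$$
\nabla f(x)\in U,\qquad\|(I-P_U)\nabla^2f(x)\|\le\mu_s.
$$

This holds if the $s$-th singular value of the Hessian is at most $\mu_s$ everywhere: let $U$ contain the gradient and the $s-1$ leading singular vectors. A function has *rank at most $r$* if $f(x)=F(Vx)$ with $V\in\mathbb R^{r\times n}$. For such a function we may take $\mu_r=0$.

For $s\le\tau$, define

$$
\pi_s=\binom\tau s\Big/\binom ns,\qquad q_s=\frac{n-\tau}{n-s}.
$$

Set $q_s=0$ if $\tau=n$, and $\pi_s=0$ for $s>\tau$. The number $\pi_s$ is the probability that a uniform block contains $s$ given coordinates. The next lemma shows that the same number controls every $s$-dimensional subspace.

**Lemma 2.** *Let the columns of $B\in\mathbb R^{n\times s}$ be an orthonormal basis of $U$, with $s\le\tau$. Let $S$ be a uniform block, $B_S$ the corresponding rows, and $w=\det(B_S^\top B_S)$.*

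1. *We have $0\le w\le1$, $\mathbb Ew=\pi_s$, and $\|y_{[S]}\|^2\ge w\|y\|^2$ for all $y\in U$.*
2. *Fix $d\in\mathbb R^n$. With probability at least $\pi_s/2$, there is $e\perp U$ with $d+e\in\mathbb R^S$ and $\|e\|^2\le2\frac{n-\tau}{\tau-s+1}\|d\|^2$.*

Let $\ell$ be the number of intervals $(2^i\lambda,2^{i+1}\lambda]$, $i\ge0$, that contain some $\mu_s$, with $\ell=1$ if there are none. Thus $\ell=O(\log(2+\mu_1/\lambda))$.

**Theorem 3.** *For any profile and any $1\le\tau\le n$, let*

$$
K_\mu=\frac\Delta{\epsilon^2}\ \min_{1\le s\le\tau}\ \frac{\binom ns}{\binom\tau s}\Big(q_s\mu_s+\sqrt{L_2\epsilon}\Big).
$$

1. *Let the blocks have size $\tau$ and any joint law that does not depend on $f$. There is an instance with this profile on which, with probability at least $1/2$, every block descent method has $\bar T\gtrsim K_\mu/\ell^2$. Its $s$-th Hessian singular value is at most $\max\{\mu_s,\lambda\}$, and it has rank at most $r$ if $\mu_r=0$.*
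2. *On every instance with this profile, exact SSCN with $M=L_2$ has $\mathbb E\bar T\lesssim K_\mu$.*
3. *On every such instance and for any $s\le\tau$, SSCN with $Q_k=\nabla^2f(x_k)+\mu_sI$ and $M_k=L_2$ has $\mathbb ET\lesssim(\mu_s+\lambda)\Delta/(\pi_s\epsilon^2)$. For $\tau\le n/2$, the best $s$ gives $\mathbb ET\lesssim K_\mu$.*

So exact SSCN is nearly optimal among block descent methods for near-stationarity, for all profiles at once and without knowing the profile.

**Remark.** The proof of part 2 bounds the expected number of all iterates that are not near-stationary. A random one of the first $O(K_\mu)$ iterates is thus near-stationary with probability at least $1/2$. From such a point $x$, one full Hessian gives gradient norm at most $2\epsilon$: move by the $d$ that minimizes $\|\nabla f(x)+\nabla^2f(x)d\|$ over $\|d\|\le R$.

## 5 EXAMPLES

Here *complexity* means the worst-case expected stopping time of the best block descent method with independent uniform blocks. Part 1 concerns $\bar T$ and allows every $\tau$. Parts 2–4 assume $\tau\le n/2$ and hold for both $T$ and $\bar T$.

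**Corollary 4.**

1. **No decay.** *Under Assumption 2, the complexity is $\Theta\big(\frac n\tau\frac{\sqrt{L_2}\Delta}{\epsilon^{3/2}}+\frac{n-\tau}\tau\frac{L_1\Delta}{\epsilon^2}\big)$.*
2. **Low rank.** *For functions of rank at most $r$ satisfying Assumption 2, it is*
$$
\Theta\Big(\min\Big\{\frac n\tau\frac{L_1\Delta}{\epsilon^2},\ \frac{\binom nr}{\binom\tau r}\frac{\sqrt{L_2}\Delta}{\epsilon^{3/2}}\Big\}\Big),
$$
*where the second entry is infinite if $\tau<r$.*
3. **Polynomial decay.** *For $\mu_s=L_1s^{-a}$ with $a>0$, it is $\Theta(\frac n\tau L_1\Delta\epsilon^{-2})$, with constants depending only on $a$.*
4. **Geometric decay.** *Let $\mu_s=L_1\theta^{s-1}$ with $0<\theta<1$. Put $s_*=1+\lceil\log(L_1/\lambda)/\log(1/\theta)\rceil$ and suppose $\tau\ge s_*^2$. Up to the factor $\ell^2$ and constants depending on $\theta$ and $\tau/n$, the complexity is*
$$
\frac{\sqrt{L_2}\Delta}{\epsilon^{3/2}}\Big(\frac{L_1}{\sqrt{L_2\epsilon}}\Big)^{\min\left\{1,\ \frac{\log(n/\tau)}{\log(1/\theta)}\right\}}.
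$$

The constant $\binom nr/\binom\tau r$ is at least $(n/\tau)^r$. By contrast, a Gaussian sketch of dimension proportional to $r$ embeds the relevant subspace with constant probability (Cartis, Shao and Tansley, 2025). The restriction to coordinate subspaces thus has a cost exponential in the rank. Part 4 describes a class on which the block fraction $\tau/n$ does move the exponent of $1/\epsilon$ from $2$ towards $3/2$.

## 6 LIMITATIONS

Our lower bounds concern methods that satisfy (3), and they are not oracle lower bounds. They do not cover momentum in the full space, or line searches whose steps violate (3). The hard instances are convex and depend on $\epsilon$. The upper bounds do not use convexity.

Blocks adapted to $f$ can evade Theorem 3, although they cannot evade Theorem 2. For general profiles a gap of $\ell^2$ remains. For $\tau>n/2$, the bounds of Theorem 3 match only for $\bar T$.

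## 7 CONCLUSION

Under the assumptions of ZLD, exact SSCN improves the slow term of the CD bound by the factor $\sqrt{1-\tau/n}$ and by no more. Adaptive sampling reaches the cubic rate only through full steps. Spectral decay helps, at a price of about $n/\tau$ for each eigenvalue removed. It remains open whether the factor $\ell^2$ can be eliminated by replacing $K_\mu$ with the finer expression in (10).

# APPENDIX

When a point $x$ is fixed, we write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and

$$
m(h)=\langle g,h\rangle+\tfrac12\langle Hh,h\rangle+\tfrac M6\|h\|^3,\qquad h\in\mathbb R^n.
$$

For $M\ge L_2$, Assumption 1 gives

$$
f(x+h)\le f(x)+m(h),\qquad\|\nabla f(x+h)-g-Hh\|\le\tfrac{L_2}2\|h\|^2.\tag{6}
$$

The symbol $\mathbb E_k$ denotes expectation over $S_k$ given the past.

## A PROOFS OF THE AUXILIARY RESULTS

### A.1 Minimizers of the model

Let $h$ be a global minimizer in (2), with the index $k$ dropped. By Theorem 3.1 of Cartis, Gould and Toint (2011),

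$$
(g+Qh)_{[S]}=-\tfrac M2\|h\|h,\qquad Q+\tfrac M2\|h\|I\succeq0\ \text{ on }\mathbb R^S.
$$

Taking inner products with $h$ shows that $\langle g,h\rangle\le0$ and that the minimum value is

$$
-\tfrac12|\langle g,h\rangle|-\tfrac M{12}\|h\|^3.\tag{7}
$$

Hence (3) holds whenever this value is at least $f(x+h)-f(x)$. By (6), this is so for every $Q\succeq H$ and $M\ge L_2$.

### A.2 Proof of Lemma 1

The function $\varphi$ is convex, equals $-t$ for $t\le2$, and satisfies $\varphi(t)\ge\max\{-t,-3\}$. So $\inf f\ge-3\Delta/4$, and the initial gap is at most $\Delta$. Next, $D\ge\Delta/(8\epsilon)\ge4R$. The second term of (4) therefore has curvature at most $\gamma/D\le\lambda/2$. Its Hessian has Lipschitz constant at most $\gamma/D^2\le L_2/8$.

Convexity of $\varphi$ gives $-\langle g_k,h_k\rangle\ge\delta_k+\frac12\langle Ah_k,h_k\rangle$. Insert this in (3) and put $t_k=|\langle b,h_k\rangle|$. Then

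$$
\delta_k\ge\tfrac12\langle Ah_k,h_k\rangle+\tfrac M6\|h_k\|^3\ge\tfrac12Z(S_k)t_k^2+\tfrac M6t_k^3.
$$

If $Z(S_k)=\infty$, then $t_k=0$ and we read the product as zero. Maximizing over $t_k$ against each of the two terms separately gives

$$
3\gamma t_k-\delta_k\le\min\Big\{\frac{9\gamma^2}{2Z(S_k)},\ \frac{2\sqrt6\,\gamma^2}{\sqrt{M\gamma}}\Big\}\le\frac{5\gamma^2}{\max\{Z(S_k),\sqrt{M\gamma}\}}.
$$

On the other hand, $\gamma\sum_{k<K}t_k\ge\gamma\langle b,x_K\rangle\ge\Delta/4$. Therefore

$$
\sum_{k<K}\delta_k=f(x_0)-f(x_K)\le\frac\Delta8+\gamma\langle b,x_K\rangle\le\frac32\gamma\sum_{k<K}t_k.
$$

Thus $\sum_{k<K}(3\gamma t_k-\delta_k)\ge3\Delta/8$. Since $3/40>1/14$, inequality (5) follows. ∎

### A.3 Proof of Lemma 2

*Part 1.* The eigenvalues of $B_S^\top B_S$ lie in $[0,1]$, so the smallest is at least their product $w$. This gives the bounds on $w$ and on $\|y_{[S]}\|$. By the Cauchy–Binet formula,

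$$
w=\sum_{I\subseteq S,\,|I|=s}\det(B_I)^2,\qquad\sum_{I\subseteq[n],\,|I|=s}\det(B_I)^2=1.
$$

Each $I$ lies in $S$ with probability $\pi_s$, so $\mathbb Ew=\pi_s$.

*Part 2.* If $\tau=n$, take $e=0$. Otherwise let $J=[n]\setminus S$ and $P=I-BB^\top$. Then

$$
\det P_{JJ}=\det(I-B_J^\top B_J)=w.
$$

When $w>0$, put $e=-P_{\cdot J}P_{JJ}^{-1}d_J$. This vector is orthogonal to $U$ and equals $-d$ on $J$. Also $\|e\|^2=d_J^\top P_{JJ}^{-1}d_J$, so

$$
w\|e\|^2=\det(P+dd^\top)_{JJ}-\det P_{JJ}.
$$

The right side is nonnegative when $w=0$ as well.

We sum it over all $J$ of size $n-\tau$. The sum of the principal minors of a given order is invariant under orthogonal conjugation. We may therefore evaluate the sum in a basis where $P$ is diagonal, with $n-s$ ones. There each term equals $\sum_{i\in J}(d^{(i)})^2\prod_{j\in J\setminus\{i\}}P_{jj}$. Hence

$$
\sum_{J:\,w>0}w\|e\|^2\le\binom{n-s}{n-\tau-1}\|d\|^2,\qquad\sum_Jw=\binom{n-s}{n-\tau}.
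$$

The ratio of these binomial coefficients is $\beta=\frac{n-\tau}{\tau-s+1}$. Markov's inequality for the law proportional to $w$ gives

$$
\mathbb E\big[w\,\mathbf 1\{w>0,\ \|e\|^2\le2\beta\|d\|^2\}\big]\ge\pi_s/2.
$$

The claim follows because $w\le1$. ∎

## B PROOF OF THEOREM 1

Write $L=L_1$ and $\nu=\sqrt{M\epsilon}\ge\lambda$.

### B.1 Lower bounds

**Case $\nu\ge\sqrt qL$.** Use (4) with $A=0$, $b=e_1$, $\gamma=2\epsilon$ and $x_0=0$. Assumption 2 holds because $\lambda\le L$. The gradient has norm $2\epsilon$ while $x^{(1)}<D$. By (5), at least $\nu\Delta/(56\epsilon^2)$ of the blocks before time $T$ contain coordinate 1. Each block does so with probability $p$. By Markov's inequality, $T\ge\nu\Delta/(112p\epsilon^2)\gtrsim K_1$ with probability at least $1/2$.

**Case $\nu<\sqrt qL$.** Now $\tau<n$. Use (4) with

$$
b=\frac{\mathbf 1}{\sqrt n},\qquad A=L(I-bb^\top),\qquad\gamma=\frac{2\epsilon\max\{qL,\nu\}}{\sqrt qL}\le2\epsilon.
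$$

Assumption 2 holds by Lemma 1. If $h\in\mathbb R^S$ and $\langle b,h\rangle=1$, then $\|h\|^2\ge n/|S|$. Hence

$$
Z(S)\ge L\,\frac{n-|S|}{|S|}.\tag{8}
$$

*The initial point.* Nonnegative vectors with coordinate sum $\gamma\sqrt n$ take every norm in $[\gamma,\gamma\sqrt n]$. Since $\gamma\sqrt n\ge2\epsilon\sqrt{qn}\ge2\epsilon$, one such vector $\xi_0$ has norm $2\epsilon$. Put $x_0=(\gamma b-\xi_0)/L$. Then $\langle b,x_0\rangle=0$, $g_0=-\xi_0$ and $f(x_0)\le2\epsilon^2/L\le\Delta/8$.

*The gradient stays large.* Let $K$ be the first index with $\langle b,x_K\rangle\ge D$. For $k<K$, the coordinates of $\xi_k=-g_k$ sum to $\gamma\sqrt n$. We show by induction that $\xi_k\ge0$ and $\|\xi_k\|>\epsilon$ for these $k$.

Suppose that $k+1<K$ and $\xi_k\ge0$. Write $S=S_k$, $h=h_k$, $\alpha=\frac M2\|h\|$ and $\sigma=\sum_ih^{(i)}$. The optimality condition for $h$ reads

$$
(L+\alpha)h^{(i)}=\xi_k^{(i)}+L\sigma/n\qquad(i\in S).
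$$

Summing over $S$ gives $(qL+\alpha)\sigma\ge0$. So $\sigma\ge0$, and then $h\ge0$. The new vector $\xi_{k+1}=\xi_k-Ah$ is nonnegative, because

$$
\xi_{k+1}^{(i)}=\alpha h^{(i)}\quad(i\in S),\qquad\xi_{k+1}^{(i)}=\xi_k^{(i)}+L\sigma/n\quad(i\notin S).
$$

Assume that $\|\xi_{k+1}\|\le\epsilon$. The coordinates in $S$ give $\alpha\|h\|\le\epsilon$, that is, $\alpha\le\nu/\sqrt2$. The $qn$ other coordinates give $\sigma\le\sqrt n\,\epsilon/(\sqrt qL)$, and their sum is at most $\sqrt{qn}\,\epsilon$. Thus

$$
\gamma\sqrt n\le\alpha\sigma+\sqrt{qn}\,\epsilon\le\frac{\sqrt n\,\epsilon}{\sqrt qL}\Big(\frac\nu{\sqrt2}+qL\Big)<\gamma\sqrt n.
$$

This contradiction completes the induction, and so $T\ge K$.

*Counting iterations.* By (5) and (8), every sequence of blocks has

$$
T\ge\max\{Lq/p,\ \sqrt{M\gamma}\}\,\frac\Delta{14\gamma^2}.
$$

If $\nu\le qL$, then $\gamma=2\sqrt q\,\epsilon$ and $T\ge L\Delta/(56p\epsilon^2)$. This proves part 3.

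If $\nu>qL$, then $\sqrt{M\gamma}/\gamma^2\ge\sqrt M/(\gamma\sqrt{2\epsilon})=\sqrt qL/(2\sqrt2\,\epsilon^2)$. Hence

$$
T\ge\max\Big\{\frac qp,\sqrt q\Big\}\frac{L\Delta}{56\epsilon^2}\ge\frac{\sqrt qL\Delta}{112\,p\epsilon^2}.
$$

The last step follows by treating $p\ge1/2$ and $p<1/2$ separately. Since $\lambda<\sqrt qL$, both bounds are $\gtrsim K_1$. This proves part 1. ∎

### B.2 Upper bound

Let $M=L_2+C_0qL^2/\epsilon$, with $C_0\ge10$ chosen below. Then $\nu\asymp\lambda+\sqrt qL$. Put $G_k=\|g_k\|$ if $q>1/10$, and $G_k=\|g_{k+1}\|$ otherwise. We prove that, for an absolute constant $C$,

$$
\mathbb E_kG_k\le\frac\epsilon2+\frac{C\nu}{p\epsilon}\,\mathbb E_k\delta_k.\tag{9}
$$

Fix $x=x_k$ and write $h=h_k$, $S=S_k$ and $z=\mathbb E_k\delta_k$. By (6), $\delta_k\ge-m(y)$ for every $y\in\mathbb R^S$.

**Case $q>1/10$.** Here $\nu\ge L$, and we may assume $g\ne0$. Take $y=-t\,g_{[S]}/\|g\|$ with $t=\epsilon/(2\nu)$. Then

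$$
-m(y)\ge\frac{\|g_{[S]}\|^2}{\|g\|^2}\,t\Big(\|g\|-\frac{Lt}2-\frac{Mt^2}6\Big).
$$

Taking expectations gives $z\ge pt(\|g\|-\epsilon/2)$, which is (9).

**Case $q\le1/10$.** Let $d$ minimize $m$ over $\mathbb R^n$, and let $\rho=\|d\|$. The vector $y=d_{[S]}/p$ satisfies

$$
\mathbb E_ky=d,\qquad\mathbb E_k\|y-d\|^2=\frac qp\rho^2,\qquad\mathbb E_k\|y\|^3\le\frac{\rho^3}{p^2}.
$$

Since $m(h)\le m(y)$, we obtain

$$
\mathbb E_k[m(h)-m(d)]\le\frac{qL}{2p}\rho^2+\frac M6(p^{-2}-1)\rho^3\le qL\rho^2+\tfrac25qM\rho^3.
$$

By (7), $m(d)\le-M\rho^3/12$. Therefore $z\ge M\rho^3/24-qL\rho^2$.

Put $\Phi=qL^2/M+M^{1/3}z^{2/3}$. Either $\rho\le48qL/M$ or $z\ge M\rho^3/48$, and in both cases $M\rho^2\lesssim\Phi$. It follows that

$$
\sqrt qL\rho=\sqrt{(qL^2/M)\,M\rho^2}\lesssim\Phi.
$$

Also $M\,\mathbb E_k\|h\|^2\lesssim\Phi$, by (3) and Jensen's inequality.

We next bound the full gradient of $m$ at $h$. Let $\eta=\sqrt q\,\rho$. If $\eta=0$, the estimate above gives $m(h)=m(d)$, so $\nabla m(h)=0$. Otherwise move from $h$ a distance $\eta$ along $-\nabla m(h)$. Since $\nabla^2m(y)\preceq(L+M\|y\|)I$ and $d$ is a global minimizer,

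$$
m(d)\le m(h)-\eta\|\nabla m(h)\|+\tfrac12\eta^2(L+M\|h\|+M\eta).
$$

Divide by $\eta$ and take expectations:

$$
\mathbb E_k\|\nabla m(h)\|\lesssim\sqrt qL\rho+M\rho^2+M\,\mathbb E_k\|h\|^2\lesssim\Phi.
$$

By (6), $\|g_{k+1}\|\le\|\nabla m(h)\|+M\|h\|^2$. Hence $\mathbb E_kG_k\le C_1\Phi$, where $C_1$ is absolute and does not depend on $C_0$.

Choose $C_0=\max\{10,4C_1\}$, so that $C_1qL^2/M\le\epsilon/4$. Young's inequality gives

$$
C_1M^{1/3}z^{2/3}=C_1\epsilon^{1/3}(\nu z/\epsilon)^{2/3}\le\epsilon/4+C\nu z/\epsilon.
$$

This proves (9).

**Summation.** Summing (9) over $k<K$ bounds the average of $\mathbb EG_k$ by $\epsilon/2+C\nu\Delta/(p\epsilon K)$. This is at most $\epsilon$ for some $K\lesssim K_1$.

Now sum over $k<\min\{T,K\}$ instead. The event $\{k<T\}$ is determined by the past, and all of these $G_k$ except possibly the last exceed $\epsilon$. Therefore

$$
\frac\epsilon2\,\mathbb E\min\{T,K\}\le\epsilon+\frac{C\nu\Delta}{p\epsilon}.
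$$

Letting $K\to\infty$ and using $K_1\ge32$ gives $\mathbb ET\lesssim K_1$. ∎

## C PROOF OF THEOREM 2

Use (4) with $b=\mathbf 1/\sqrt n$, $A=L_1(I-bb^\top)$, $\gamma=2\epsilon$ and $x_0=0$. Suppose that $\langle b,x\rangle<D$ and $\|y-x\|\le R$. Then $\langle b,y\rangle<2D$, so $\langle b,\nabla f(y)\rangle=-2\epsilon$. Thus $x$ is not near-stationary, and (5) and (8) give the stated inequality.

A full block contributes $1/\lambda$ to the sum, and any other block contributes at most $n/L_1$. One of these two groups supplies at least half of the sum. ∎

## D PROOF OF THEOREM 3

### D.1 Lower bound

Let $N$ be the least $s\le\tau$ with $q_s\mu_s\le\lambda$, and let $N=\tau+1$ if there is none. Then $N\le n$, and $\mu_j\ge q_j\mu_j>\lambda$ for $j<N$. Define

$$
\Sigma=\sum_{j<N}\sqrt{\frac{\pi_jq_j}{\mu_j}},\qquad a_j=\frac1\Sigma\sqrt{\frac{\pi_jq_j}{\mu_j}},\qquad\Gamma=4\Sigma^2+\frac{\pi_N}\lambda.
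$$

Use (4) with $b=e_1$, $\gamma=2\epsilon$, $x_0=0$ and

$$
\langle Ax,x\rangle=\sum_{j<N}\frac{\mu_j}4\big(x^{(j+1)}-\sqrt{a_j}\,x^{(1)}\big)^2.
$$

If $N=1$, the sums are empty and $A=0$.

**The profile.** The linear map $x\mapsto(x^{(j+1)}-\sqrt{a_j}x^{(1)})_{j<N}$ has squared norm at most $1+\sum_ja_j\le2$. So the $s$-th eigenvalue of $A$ is at most $\mu_s/2$ for $s<N$, and it is zero for $s\ge N$. By Lemma 1, the $s$-th singular value of $\nabla^2f$ is at most $\mu_s$ for $s<N$, and at most $\lambda/2$ for $s\ge N$.

This verifies Definition 2 for $s<N$. For $s\ge N$, take $U\supseteq\mathbb R^{[N]}$, since $f$ depends only on the first $N$ coordinates. If $\mu_r=0$, then $N\le r$, so $f$ has rank at most $r$.

**Stationary points are far away.** The vector $v=(1,\sqrt{a_1},\dots,\sqrt{a_{N-1}},0,\dots,0)$ satisfies $Av=0$ and $\|v\|\le\sqrt2$. If $y^{(1)}\le2D$, then $\langle\nabla f(y),v\rangle=-2\epsilon$, so $\|\nabla f(y)\|>\epsilon$. No point with $x^{(1)}<D$ is therefore near-stationary.

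**Expected progress.** If $1\notin S$, then $Z(S)=\infty$. If $j<N$ and $j+1\notin S$, then $Z(S)\ge\mu_ja_j/4$. A uniform block contains $[j]$ and misses $j+1$ with probability $\pi_j-\pi_{j+1}=\pi_jq_j$. Hence

$$
\mathbb E\frac1{\max\{Z(S),\lambda\}}\le\sum_{j<N}\frac{4\pi_jq_j}{\mu_ja_j}+\frac{\pi_N}\lambda=\Gamma.
$$

Apply Markov's inequality to the sum in (5), using $\sqrt{M\gamma}\ge\lambda$. With probability at least $1/2$, every block descent method has

$$
\bar T\ge\frac{\Delta}{112\,\Gamma\epsilon^2}.\tag{10}
$$

This uses only that each block is uniform. For any other law of the blocks, relabel the coordinates of $f$ by an independent uniform permutation. Each block is then uniform relative to $f$, so (10) holds with probability at least $1/2$. The same is then true for some fixed permutation.

**Comparison with $K_\mu$.** Let $W=\max_{s\le\tau}\pi_s/(q_s\mu_s+\lambda)$, so that $K_\mu=\Delta/(W\epsilon^2)$. By the choice of $N$, we have $\pi_N/\lambda\le2W$, and $\pi_j/(q_j\mu_j)\le2W$ for $j<N$.

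Group the indices $j<N$ by the dyadic interval that contains $\mu_j$. This gives at most $\ell$ groups of consecutive indices. In a group with first index $i$, we have $q_j\mu_j\ge q_i\mu_i/2$. Thus

$$
\sqrt{\frac{\pi_jq_j}{\mu_j}}=\frac{\pi_j-\pi_{j+1}}{\sqrt{\pi_jq_j\mu_j}}\le2\sqrt{\frac2{q_i\mu_i}}\,\big(\sqrt{\pi_j}-\sqrt{\pi_{j+1}}\big).
$$

The sum over the group telescopes and is at most $4\sqrt W$. So $\Sigma\le4\ell\sqrt W$ and $\Gamma\le66\ell^2W$. Part 1 now follows from (10). ∎

### D.2 Upper bounds

Let $M=L_2$. Fix $s\le\tau$ and a point $x$. Write $\mu=\mu_s$, take $U$ from Definition 2, and take $w$ from Lemma 2.

**Lemma 3.** *Let $h$ minimize $m(h)+\frac\mu2\|h\|^2$ over $\mathbb R^S$. If $\|\nabla f(x+h)\|>\epsilon$ or $\|h\|>R$, then*

$$
-m(h)\ge\frac{w\epsilon^2}{72(\mu+\lambda)}.
$$

*Proof.* Put $t=\|h\|$. By (7), $-m(h)\ge\frac\mu2t^2+\frac{L_2}{12}t^3$, so we may assume $w>0$.

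The vector $y=g+P_UHh$ lies in $U$ and is within $\mu t$ of $g+Hh$. Optimality gives $(g+Hh)_{[S]}=-(\mu+\frac{L_2}2t)h$. By Lemma 2,

$$
\sqrt w\,\|y\|\le\|y_{[S]}\|\le2\mu t+\tfrac{L_2}2t^2.
$$

With (6), this gives $\sqrt w\,\|\nabla f(x+h)\|\le3\mu t+L_2t^2$. Since $L_2R^2=\epsilon$, either hypothesis implies $3\mu t+L_2t^2\ge\sqrt w\,\epsilon$.

If $3\mu t\ge\sqrt w\,\epsilon/2$, then $\frac\mu2t^2\ge w\epsilon^2/(72\mu)$. Otherwise $L_2t^2\ge\sqrt w\,\epsilon/2$, and $\frac{L_2}{12}t^3\ge w^{3/4}\epsilon^2/(34\lambda)$. Each bound implies the claim. ∎

**Proof of part 3.** The method takes the step of Lemma 3. Let $w_k$ be the weight at iteration $k$. For $k+1<T$, the lemma and (6) give $\delta_k\ge w_k\epsilon^2/(72(\mu+\lambda))$. Therefore

$$
\pi_s\,\mathbb ET=\mathbb E\sum_{k<T}w_k\le1+\frac{72(\mu+\lambda)\Delta}{\epsilon^2}.
$$

The term $1$ is absorbed because $\lambda\Delta/\epsilon^2\ge32$. If $\tau\le n/2$, then $q_s\ge1/2$, which gives the last statement. ∎

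**Proof of part 2.** Let $\Lambda=q_s\mu+\lambda$, and suppose that $x=x_k$ is not near-stationary. It suffices to show that

$$
\mathbb E_k\delta_k\gtrsim\pi_s\epsilon^2/\Lambda.\tag{11}
$$

Indeed, the total decrease is at most $\Delta$, so the expected number of such iterates is then $\lesssim\Lambda\Delta/(\pi_s\epsilon^2)$. The method does not depend on $s$, so we may minimize over $s$.

Recall that $\delta_k\ge-m(y)$ for all $y\in\mathbb R^S$. If $q_s>1/256$, take for $y$ the step of Lemma 3. One hypothesis of that lemma holds, because $x$ is not near-stationary. Since $\mu+\lambda\le256\Lambda$ and $\mathbb Ew=\pi_s$, inequality (11) follows.

Now let $q_s\le1/256$. Put $t=\epsilon/(16\Lambda)\le R$, and let $d$ minimize $m_2(y)=\langle g,y\rangle+\frac12\langle Hy,y\rangle$ over $\|y\|\le t$. The trust-region conditions (Moré and Sorensen, 1983) give $\alpha\ge0$ with

$$
g+Hd=-\alpha d,\qquad H+\alpha I\succeq0,\qquad\alpha(t-\|d\|)=0.
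$$

Since $\|\nabla f(x+d)\|>\epsilon$, inequality (6) gives $\alpha\|d\|\ge\epsilon/2$. Hence $\|d\|=t$, $\alpha t\ge\epsilon/2$, and

$$
m_2(d)=-\tfrac12\langle(H+\alpha I)d,d\rangle-\tfrac\alpha2t^2\le-\tfrac\alpha2t^2.
$$

We have $\frac{n-\tau}{\tau-s+1}\le\frac{q_s}{1-q_s}\le2q_s$. By Lemma 2, with probability at least $\pi_s/2$ there is $e\perp U$ with $d+e\in\mathbb R^S$ and $\|e\|^2\le4q_st^2\le t^2/64$. Since $e\perp U$, we have $\langle He,e\rangle\le\mu\|e\|^2$. Using $L_2t\le\lambda$, we get

$$
\begin{aligned}
m(d+e)&=m_2(d)-\alpha\langle d,e\rangle+\tfrac12\langle He,e\rangle+\tfrac{L_2}6\|d+e\|^3\\
&\le-\tfrac38\alpha t^2+2q_s\mu t^2+\tfrac14\lambda t^2\\
&\le-\tfrac3{16}\epsilon t+2\Lambda t^2=-\frac{\epsilon^2}{256\Lambda}.
\end{aligned}
$$

As $\delta_k\ge0$ on the complementary event, this proves (11). ∎

## E PROOF OF COROLLARY 4

*Parts 1 and 2.* Use the profile $\mu_s=L_1$ for part 1, and $\mu_s=L_1\mathbf 1\{s<r\}$ for part 2. In both cases $\ell=1$, and the instance of Theorem 3 belongs to the stated class. On a range where $\mu_s$ is constant, $(q_s\mu_s+\lambda)/\pi_s$ is nondecreasing. So the minimum in $K_\mu$ is attained at $s=1$ in part 1, and at $s=1$ or $s=r$ in part 2. It remains to note that $\pi_1=p$ and $q_1\asymp q$.

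*Part 3.* The upper bound is part 3 of Theorem 3 with $s=1$. For the lower bound, $\pi_j\le p^j\le p\,2^{1-j}$ gives

$$
\Sigma\le\sqrt{p/L_1}\,\sum_{j\ge1}\sqrt{2^{1-j}j^a}.
$$

If $N>\tau$, then $\pi_N=0$. Otherwise $\lambda\ge q_N\mu_N\ge L_1N^{-a}/2$, so $\pi_N/\lambda\le2^{2-N}N^ap/L_1$. Thus $\Gamma\le C_a\,p/L_1$ for a constant $C_a$, and (10) applies.

*Part 4.* Put $\kappa=L_1/\lambda$. Since $\mu_{s_*}\le\lambda$, restricting the minimum in $K_\mu$ to $s\le s_*$ changes it by a factor of at most 2. On this range,

$$
p^s\ge\pi_s\ge p^s\Big(1-\frac{s^2}{2\tau}\Big)\ge\frac{p^s}2.
$$

Hence

$$
K_\mu\asymp\frac{\lambda\Delta}{\epsilon^2}\min_{s\le s_*}p^{-s}\big(\kappa\theta^{s-1}+1\big).
$$

If $\theta\ge p$, the minimum is attained at $s=1$ and has order $\kappa/p$. If $\theta<p$, then $p^{-s}\kappa\theta^{s-1}$ is decreasing in $s$, so the minimum lies between $\theta p^{-s_*}$ and $2p^{-s_*}$. Up to constants depending on $p$ and $\theta$, this equals $\kappa^{\log p/\log\theta}$. Theorem 3 completes the proof. ∎
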